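# Regenerating an Unobserved Protected Group from Its Rejected Members: Dimension-Free Sampling for Sparse, Weakly Dependent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a protected attribute is not recorded, complaints may be the only records known to come from the protected group. If only rejected people complain, the accepted part of the group is never seen. We show that it can be regenerated from a number of complaints that does not depend on the number $n$ of attributes.

We assume that, within the group, the attributes are discrete, have conditional probabilities bounded away from zero, are Markov to a known graph of bounded degree, and satisfy a Poincaré inequality. The flagging rule is a black box that can be queried on synthetic records. It may read every attribute, but it must flag with probability at least $\gamma$ after any $O(1/\gamma)$ attributes are fixed. With these parameters held constant, $\tilde O(\varepsilon^{-8})$ complaints and queries yield a record whose law is within $\varepsilon$ of that of the whole group in total variation. The order $1/\gamma$ is optimal.

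If the graph is unknown but its edges have strength bounded below, $O(\log n)$ complaints suffice to estimate a group average to fixed accuracy. Interventional fairness can then be audited and enforced, given population data, a binary protected attribute of known prevalence, and the parents of boundedly many admissible attributes.

**Keywords:** causal fairness; selection bias; truncated samples

## 1. Introduction

Galhotra, Shanmugam, Sattigeri and Varshney [1] proposed using flagged records in place of a missing protected attribute. They locate its proxies by comparing conditional independences in the population with those among the flagged records.

Their guarantee needs proxies that have no influence on flagging. However, the flag depends on the classifier's output, and hence on the attributes the classifier reads. If it reads all of them, the guarantee does not apply. If only rejected people are flagged, as in the experiments of [1], the whole acceptance region is also missing from the complaints.

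**Example 1.** *A lender scores applicants on thousands of attributes and does not record ethnicity. An advocacy group collects the files of some rejected applicants from one community. A regulator holds these files and may run the scoring model on any input. She wants to know what fraction of the community is accepted, although every file she holds is a rejection.*

She could fit a model of the community and extrapolate. But learning even $n$ independent bits in total variation takes $\Omega(n)$ records. We avoid fitting. Our algorithm keeps a small pool of complaints, exchanges attribute values among them, and submits the resulting records to the classifier. A rejected record is replaced by a new complaint, and an accepted record is kept.

**Contributions.** The upper bounds below require the three assumptions of Section 2: a flagging rule that can be queried, a sparse and weakly dependent group, and no small set of attribute values that prevents flagging.

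1. For a known graph, the algorithm samples the whole group using a number of complaints and queries independent of $n$, in time linear in $n$ (Theorem 1). Faithfulness is not needed.
2. For an unknown graph with edge strengths bounded below, $O(\log n)$ complaints suffice to estimate group averages in polynomial time (Theorem 2).
3. With the additional causal knowledge listed in Theorem 3, these results give audits and nearly optimal training under interventional fairness.
4. The size of the sets in our condition on the flagging rule is optimal up to a constant factor (Proposition 2).

The results concern high dimension. The constants grow at least exponentially in $1/\gamma$, and we have not optimized them or the power of $\varepsilon$.

## 2. Problem Setup

A record is $x\in\Sigma^V$, where $V=\{1,\dots,n\}$ and $\Sigma$ is finite. The unobserved protected attribute $S$ is a root of the causal graph, and $S=1$ is the protected group. We write $\nu(g)$ for the mean of $g$ under a law $\nu$. Table 1 lists the notation.

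**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $P$, $\mu$, $Q$ | Laws of the population, the protected group and the complaints |
| $\rho(x)$ | Probability that the flagging rule selects $x$ |
| $H$, $\Delta$ | Undirected graph on $V$, and a bound $\Delta\ge1$ on its degree |
| $N(i)$, $N[i]$ | Neighbors of $i$ in $H$, without and with $i$ |
| $E_Ug$ | The conditional mean $\mathbb E_\mu[g\mid x_{V\setminus U}]$ |
| $\lVert\cdot\rVert_1,\lVert\cdot\rVert_2$ | Norms in $L^1(\mu)$ and $L^2(\mu)$ |

**Complaint set.** As in [1], all complaints come from the protected group.

**Assumption 1.** *Complaints are independent draws from $Q(x)=\rho(x)\mu(x)/\mu(\rho)$. A query at any record $x$ returns an independent bit that equals $1$ with probability $\rho(x)$.*

If complainants are a random sample of the rejected group members, then $\rho$ is the rejection probability and a query is one call to the classifier. The reporting rate cancels and need not be known. If an auditor selects the records and can be shown synthetic ones, then $\rho$ also covers the auditor's bias.

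**Structure of the group.**

**Assumption 2.** *The law $\mu$ is positive, and there are $\beta>0$ and $\kappa<\infty$ such that:*

*(a) $\mu(x_i\mid x_{V\setminus i})=p_i(x_i\mid x_{N(i)})\ge\beta$ for all $i$ and $x$;*

*(b) $\operatorname{Var}_\mu g\le\kappa\sum_i\|g-E_ig\|_2^2$ for all $g$.*

The kernels $p_i$ are unknown. By (a), $\mu$ is a Markov random field on $H$ and $|\Sigma|\le1/\beta$. Also, any configuration of $u$ attributes has probability at least $\beta^u$ given any other attributes.

A causal DAG of degree at most $\alpha$, with conditional probabilities at least $\beta_0$, satisfies (a) for its moral graph, with $\Delta=\alpha^2$ and $\beta=\beta_0^{\alpha+1}$.

The Poincaré inequality (b) holds under Dobrushin's condition [3]. It also holds for every such DAG of bounded depth. To see this, suppose each node has at most $u$ descendants and $u$ ancestors, counting itself. Redrawing the noise of node $j$ changes only its descendants $De(j)$, so the Efron–Stein inequality gives $\operatorname{Var}g\le2\sum_j\|g-E_{De(j)}g\|_2^2$. Comparing each conditional law on $De(j)$ with the uniform law gives $\kappa\le2u\beta^{-u}$.

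**Flagging rule.** For $\gamma\in(0,1)$, put

$$\chi=(\Delta+1)^3,\qquad b=\beta^{\Delta+1},\qquad m=\lceil7\chi/(b^2\gamma)\rceil .$$

**Assumption 3.** *$\mathbb E_\mu[\rho\mid x_B]\ge\gamma$ for every $B$ with $|B|\le m$ and every value of $x_B$.*

In Example 1, this says that no $m$ attribute values make acceptance almost certain. The rule may be deterministic and arbitrarily complex. For many independent fair bits, majority and parity both qualify with $\gamma=1/3$. So does the rule that flags $x$ when $x_1$ equals the majority of the other bits.

**Interventional fairness.** Let $\mathcal A$ be the set of admissible attributes, and let $Y'$ be the output of a classifier $h$.

**Definition 1** (after [2]). *For binary $S$, the disparity of $h$ is*

$$\max_a\big|\Pr(Y'=1\mid do(S=1,\mathcal A=a))-\Pr(Y'=1\mid do(S=0,\mathcal A=a))\big|.$$

*The classifier is fair if its disparity is zero.*

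We put $M=\log(1/\gamma)$ and $L=2M+2$, so that $L\le2/\gamma$. Unless stated otherwise, the constants $C,C_1,c_0,\dots$ depend only on $\Delta,\beta,\kappa,\gamma$.

## 3. Problem Statement and Solution Approach

**Problem 1.** *Using complaints and queries, generate a record whose law is within $\varepsilon$ of $\mu$ in total variation (TV).*

Two operations preserve the law of independent $\mu$-records and can be performed without knowing $\mu$.

1. Two records that agree on $N(i)$ may exchange their values of attribute $i$.
2. A record that is flagged when queried may be replaced by a new complaint.

A pool of complaints starts at divergence at most $M$ per record from a pool of $\mu$-records, whatever $n$ is. Neither operation increases this divergence, so the pool soon becomes almost invariant under both. The main task is to prove, with no loss in $n$, that an almost invariant law is close to $\mu$.

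### 3.1. Sampling Algorithm

Greedily partition $V$ into $\chi$ color classes, possibly empty, so that attributes of one color are at distance at least $4$ in $H$. Within a class $I$, the sets $N[i]$ are disjoint and non-adjacent. Under $\mu$ they are therefore independent given the remaining attributes.

**Algorithm 1** Shuffle and refresh.

```
Input: graph H, integer s ≥ 2, complaints, query access to ρ
1: k ← 2s³, T ← 2s⁴; fill a pool with k complaints
2: draw t uniformly from {0, ..., T−1}
3: repeat t times, choosing each move with probability 1/2:
4:    Shuffle: pick a color class I uniformly. For each i in I and
         each configuration z of N(i), permute the values of
         attribute i uniformly among the records equal to z on N(i).
5:    Refresh: pick a record uniformly and query it. If it is
         flagged, replace it by a new complaint.
6: return the first record of the pool
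```

**Theorem 1.** *Under Assumptions 1–3, with $H$ known, the law of the output is within $C(\log s)/\sqrt s$ of $\mu$ in total variation. Thus, for $\varepsilon\le1/2$, Problem 1 is solved with $O(\varepsilon^{-8}\log^8(1/\varepsilon))$ complaints and queries, in time $n\cdot\mathrm{poly}(1/\varepsilon)$.*

The law of the output includes the randomness of the complaints. Disjoint batches of complaints give independent outputs. Sections 3.2–3.4 contain the proof.

### 3.2. The Pool Becomes Almost Invariant

Take a class $I$ and a map $d:I\to\{0,\dots,s\}$. Let $\sigma_{I,d}$ act on records $(x^0,\dots,x^s)$ by exchanging $x^0_i$ and $x^{d(i)}_i$ at every $i\in I$ where these two records agree on $N(i)$. This map is an involution. Define the *defect* of a law $\nu$ by

$$\operatorname{def}(\nu)=\sum_x|\rho(x)\nu(x)-\nu(\rho)Q(x)|+\max_{I,d}\mathrm{TV}\big(\sigma_{I,d}\nu^{\otimes(s+1)},\nu^{\otimes(s+1)}\big).$$

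**Lemma 1.** *The law of the output is the mean of a random law $\nu$ such that $\Pr(\mathrm{KL}(\nu\|\mu)>L)\le e^{-k}$ and $\mathbb E\operatorname{def}(\nu)\le C/\sqrt s$.*

**Proof.** Let $\Lambda_t$ be the law of the pool after $t$ moves. It is exchangeable.

*Decrease of divergence.* Call the set of pools reachable by one shuffle of class $I$ an $I$-orbit. Since $\mu(x)=\mu(x_{V\setminus I})\prod_{i\in I}p_i(x_i\mid x_{N(i)})$, the reference law $\mu^{\otimes k}$ is constant on each orbit. A shuffle draws uniformly from the orbit.

For a refresh, append the answer of the query to the state. When the answer is $1$, the record is redrawn from $Q$, which is its reference law given that answer and the other records.

Each move therefore redraws the state from the reference law within a cell of a partition. Such a move preserves the reference law. If it takes $\Lambda$ to $\Lambda'$, it lowers the divergence from the reference law by exactly $\mathrm{KL}(\Lambda\|\Lambda')$. Appending the answer leaves the divergence unchanged, and discarding it cannot increase the divergence.

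Since $Q\le\mu/\gamma$, it follows that $\Lambda_t\le\gamma^{-k}\mu^{\otimes k}$. The decrements

$$e_t=\mathrm{KL}(\Lambda_t\|\mu^{\otimes k})-\mathrm{KL}(\Lambda_{t+1}\|\mu^{\otimes k})$$

are nonnegative, and their average over $t<T$ is at most $kM/T=M/s$.

Let $\Lambda_t^I$ be the result of shuffling class $I$. Convexity, exchangeability and Pinsker's inequality give, for every $I$ and every record $l$,

$$\mathrm{TV}(\Lambda_t,\Lambda_t^I)\le\sqrt{\chi e_t},\tag{1}$$

$$\sum_{x^1,\dots,x^k}\Big|\rho(x^l)\Lambda_t(x^l,x^{-l})-Q(x^l)\sum_y\rho(y)\Lambda_t(y,x^{-l})\Big|\le2\sqrt{e_t}.\tag{2}$$

*Conditioning.* We use the pinning argument of [4,5]. Fix $t$. Let $\ell_j$ be the expected divergence from $\mu$ of the law of record $j+1$ given the first $j$ records. By exchangeability and convexity, $\ell_j$ is nondecreasing. Also $\sum_{j<k}\ell_j\le kM$, so $\ell_{k/2}\le2M$. Hence some $j\in\{0,s,\dots,s^3-s\}$ has $\ell_{j+s}-\ell_j\le2M/s^2$.

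Given the first $j$ records, let $\nu$ be the law of the next record and $\Gamma$ the law of the next $s+1$. The chain rule gives

$$\mathbb E\,\mathrm{KL}(\Gamma\|\nu^{\otimes(s+1)})=\sum_{l=0}^s(\ell_{j+l}-\ell_j)\le2M/s.\tag{3}$$

Averaging $\nu$ over these records and over $t$ gives the law of the output.

*The defect.* Apply $\sigma_{I,d}$ to records $j+1,\dots,j+s+1$, allowing $d$ to depend on the first $j$ records. This is a bijection of every $I$-orbit, so it preserves $\Lambda_t^I$. By (1),

$$\mathbb E\max_d\mathrm{TV}(\sigma_{I,d}\Gamma,\Gamma)\le2\sqrt{\chi e_t}.$$

By (3), replacing $\Gamma$ with $\nu^{\otimes(s+1)}$ costs at most $2\sqrt{M/s}$. Taking $l=j+1$ in (2) and summing out the later records bounds the mean of the first term of the defect by $2\sqrt{e_t}$. Sum over classes and average over $t$.

*The divergence.* With probability at least $1-e^{-k}$, the density of the first $j$ records with respect to $\mu^{\otimes j}$ is at least $e^{-k}$. The conditional density of the other records is then at most $e^{k(M+1)}$. Divergence from a product law is superadditive, so $(k-j)\mathrm{KL}(\nu\|\mu)\le k(M+1)$. Finally, $j\le k/2$. □

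### 3.3. An Almost Invariant Law Is Close to the Group's Law

**Proposition 1.** *Under Assumptions 1–3, let $\mathrm{KL}(\nu\|\mu)\le L$ and $\delta=\min\{1,\operatorname{def}(\nu)+s^{-1/2}\}$. Then $\mathrm{TV}(\nu,\mu)\le C\delta\log(e/\delta)$.*

We may assume that $\delta$ is below a sufficiently small constant. Put $f=\nu/\mu$ and $c=\nu(\rho)/\mu(\rho)$. The first term of the defect says that

$$\mathbb E_\mu[\rho\,|f-c|]\le\delta.\tag{4}$$

Thus $f$ is nearly constant on flagged records, and we must extend this to all records. We first put Assumption 2(b) in a more useful form.

**Lemma 2.** *If $|B|\le m$, then every $g$ satisfies $\|g-\mathbb E_\mu[g\mid x_B]\|_1\le C\sum_I\|g-E_{I\setminus B}\,g\|_1$.*

**Proof.** For a value $z$ of $x_B$, let $g_z(x)=g(z,x_{V\setminus B})$. For $i\notin B$, the function $(E_ig)_z$ does not depend on $x_i$, so

$$\|g_z-E_ig_z\|_2^2\le\|g_z-(E_ig)_z\|_2^2\le\beta^{-m}\,\mathbb E_\mu[1_{x_B=z}(g-E_ig)^2].$$

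Also $\mathbb E_\mu[1_{x_B=z}(g-\mathbb E_\mu[g\mid x_B])^2]\le\operatorname{Var}_\mu g_z$. Apply Assumption 2(b) to $g_z$ and sum over $z$:

$$\|g-\mathbb E_\mu[g\mid x_B]\|_2^2\le\kappa\beta^{-m}\sum_{i\notin B}\|g-E_ig\|_2^2.\tag{5}$$

Next we use the argument of the detectability lemma [6]. Suppose $\mathbb E_\mu[g\mid x_B]=0$. Apply the projections $E_i$, $i\notin B$, one at a time and class by class, and call the result $g'$. Let $v_i$ be the $L^2$ norm of the change made by $E_i$. Then $\sum_iv_i^2=\|g\|_2^2-\|g'\|_2^2$.

Just after $E_i$ is applied, the current function is annihilated by $1-E_i$. A later projection at a non-neighbor commutes with $E_i$, so it cannot increase the norm of the image under $1-E_i$. A projection at a neighbor $j$ increases that norm by at most $v_j$. Hence $\|g'-E_ig'\|_2\le\sum_{j\in N(i)\setminus B}v_j$, and (5) gives

$$\|g'\|_2^2\le\kappa\beta^{-m}\Delta^2\big(\|g\|_2^2-\|g'\|_2^2\big).$$

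So $\|g'\|_2\le(1-1/C)\|g\|_2$. Telescoping gives $\|g-g'\|_2\le\sum_I\|g-E_{I\setminus B}g\|_2$. Therefore every $g$ satisfies

$$\|g-\mathbb E_\mu[g\mid x_B]\|_2^2\le C\sum_I\|g-E_{I\setminus B}g\|_2^2.\tag{6}$$

Finally, let $O_U(g)=\mathbb E|g(x)-g(x')|$, where $x\sim\mu$ and $x'$ is obtained by redrawing $x_U$ from its conditional law. Then

- $\|g-E_Ug\|_1\le O_U(g)\le2\|g-E_Ug\|_1$;
- $O_U(g)=\int O_U(1_{g>t})\,dt$;
- $O_U(g)=2\|g-E_Ug\|_2^2$ when $g$ is an indicator.

Apply (6) to $1_{g>t}$ and integrate over $t$. □

Call $i$ *regular* if every configuration of $N[i]$ has $\nu$-probability at least $b/2$. Let $B_0$ be the set of other attributes, and put $I^\circ=I\setminus B_0$. For regular $i$, define

$$r_i(y\mid z)=\nu(x_i=y\mid x_{N(i)}=z)\ge b/2,\qquad a_i=\max_{y,z}|r_i(y\mid z)-p_i(y\mid z)|.$$

For $i\in I^\circ$, let $\omega_i(x)$ be the $\nu$-law of $x_i$ given $x_{V\setminus I^\circ}$ and the attributes of $I^\circ$ with smaller index.

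**Lemma 3.** *We have $|B_0|\le2\chi L/b^2$. For each class $I$,*

$$\sum_{i\in I^\circ}\mathbb E_\nu\mathrm{KL}(\omega_i\|r_i)\le L,\qquad\sum_{i\in I^\circ}a_i^2\le L/b.$$

**Proof.** Condition on the attributes outside $\bigcup_{i\in I}N[i]$. Under $\mu$, the blocks $N[i]$ are then independent, and each configuration of a block has probability at least $b$. By superadditivity, the expected conditional divergences of the blocks sum to at most $L$. By the inequalities of Pinsker and Jensen, an irregular $i$ contributes at least $2(b/2)^2$. This bounds $|B_0|$.

Since $\mathbb E_\nu[\omega_i\mid x_{N(i)}]=r_i$, the chain rule gives

$$L\ge\sum_{i\in I^\circ}\mathbb E_\nu\mathrm{KL}(\omega_i\|p_i)=\sum_{i\in I^\circ}\big(\mathbb E_\nu\mathrm{KL}(\omega_i\|r_i)+\mathbb E_\nu\mathrm{KL}(r_i\|p_i)\big).$$

By regularity and Pinsker's inequality, $\mathbb E_\nu\mathrm{KL}(r_i\|p_i)\ge ba_i^2$. □

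Let $\nu_I$ be obtained from $\nu$ by redrawing all $i\in I^\circ$ independently from $r_i$. Its density with respect to $\mu$ has the form

$$f_I=\varphi_I(x_{V\setminus I^\circ})\exp\Big(\sum_{i\in I^\circ}Z_i\Big),\qquad Z_i=\log\frac{r_i(x_i\mid x_{N(i)})}{p_i(x_i\mid x_{N(i)})}.\tag{7}$$

The next lemma shows that invariance under exchanges forces $\nu$ to have nearly this form.

**Lemma 4.** *There is $C_1\ge1$ such that $\|f-f_I\|_1\le\eta:=C_1\delta\log(e/\delta)$ for every $I$.*

**Proof.** Draw a recipient $x^0$ and donors $x^1,\dots,x^s$ independently from $\nu$. Choose $d(i)$ independently and uniformly from $\{1,\dots,s\}$ for $i\in I^\circ$, and put $d(i)=0$ otherwise. After $\sigma_{I,d}$ is applied, the law of the recipient is within $\delta$ of $\nu$.

Let $s_i$ be the number of donors that match $x^0$ on $N(i)$. Let $\bar\omega_i$ be the average of $\omega_i$ over those donors. The *outcome* at $i$ is the value received, or "no exchange".

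Condition on $x^0$, on the donors outside $I^\circ$, and on all donor values and choices at earlier attributes of $I^\circ$. An exchange at $i$ then occurs with probability $s_i/s$, and the value received has law $\bar\omega_i$.

Compare this with an ideal process. Given $x^0$ and the donors outside $I^\circ$, its outcomes are independent, exchanges have the same probabilities $s_i/s$, and received values have law $r_i(\cdot\mid x^0_{N(i)})$. By the chain rule and convexity, the divergence of the real outcomes from the ideal ones is at most

$$\sum_i\mathbb E\Big[\frac{s_i}s\,\mathrm{KL}(\bar\omega_i\|r_i)\Big]\le\frac2b\sum_i\mathbb E\Big[\frac{s_i}s\,|\bar\omega_i-r_i|^2\Big].$$

Here $|\cdot|$ is the Euclidean norm, and terms with $s_i=0$ vanish.

Given $x^0$ and the set of matching donors at $i$, their vectors $\omega_i$ are independent and identically distributed with mean $r_i$. So the last expectation is at most

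$$s^{-1}\mathbb E_\nu|\omega_i-r_i|^2\le2s^{-1}\mathbb E_\nu\mathrm{KL}(\omega_i\|r_i).$$

By Lemma 3, the divergence is at most $4L/(bs)$. Writing $K$ for the Markov kernel that the ideal process applies to the recipient, we obtain $\mathrm{TV}(\nu,\nu K)\le C\delta$.

The kernel $K$ redraws a random set $J\subseteq I^\circ$ from the laws $r_i$. The law of $J$ depends on the record only through $x_{V\setminus I^\circ}$. Each $i$ belongs to $J$ with probability $\nu(x_{N(i)})\ge b/2$.

For any law $\xi$ and product law $r$, the chain rule and convexity give Shearer's inequality:

$$\mathbb E_J\mathrm{KL}(\xi_{J^c}\|r_{J^c})\le\max_i\Pr(i\notin J)\,\mathrm{KL}(\xi\|r).$$

Apply it conditionally on $x_{V\setminus I^\circ}$. Lemma 3 gives $\mathrm{KL}(\nu\|\nu_I)\le L$, so $\mathrm{KL}(\nu K^u\|\nu_I)\le(1-b/2)^uL$. Hence

$$\mathrm{TV}(\nu,\nu_I)\le Cu\delta+\sqrt{(1-b/2)^uL}.$$

Take $u$ of order $\log(e/\delta)$. □

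Inequality (4) would be useless if $\nu$ avoided the flagged records. We now exclude this.

**Lemma 5.** *We have $c\ge\nu(\rho)\ge c_0$ for a constant $c_0>0$.*

**Proof.** Put $g=\log\max(f,\eta)$ and $g_I=\log\max(f_I,\eta)$. Lemma 4 gives $\|g-g_I\|_1\le1$.

By (7), redrawing $I^\circ$ under $\mu$ changes $g_I$ by at most the absolute change in $\sum Z_i$. The $Z_i$ are conditionally independent and $|Z_i|\le2a_i/b$. Lemma 3 therefore gives $\|g_I-E_{I^\circ}g_I\|_1\le C$, and the same follows for $g$. By Lemma 2,

$$\|g-\bar g\|_1\le C_2,\qquad\text{where }\bar g=\mathbb E_\mu[g\mid x_{B_0}].$$

Every event $A$ satisfies $\nu(A)\log(1/\mu(A))\le L+1$, by data processing. Since $\nu(f\ge1/2)\ge1/2$, we get $\mu(f\ge1/2)\ge e^{-2L-2}$. By Markov's inequality, some record with $f\ge1/2$ has $|g-\bar g|\le C$. So $\bar g(z)\ge-C$ for some value $z$ of $x_{B_0}$.

This value has probability at least $\beta^m$. Markov's inequality, applied again, gives a constant $C_3$ such that $\mu(g\ge-C_3\mid z)\ge1-\gamma/2$. For small $\delta$ we have $\eta<e^{-C_3}$, so $f\ge e^{-C_3}$ on this event. Assumption 3 now yields $\nu(\rho)\ge\beta^me^{-C_3}\gamma/2$. □

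We now know that the sum of conditionally independent terms in (7) is nearly determined on flagged records. This forces almost all the terms to be small.

**Lemma 6.** *There is $B\supseteq B_0$ with $|B|\le m$ and $\sum_{i\notin B}a_i^2\le C\eta^2$.*

**Proof.** Put $\lambda=12\eta/(c_0\gamma\beta^m)$, which we may assume is at most $1$. Fix a class $I$, and let $G=\{|f_I/c-1|\le\lambda/3\}$. On $G$, the value $\log f_I$ lies in a fixed interval of length $\lambda$.

By (4) and Lemma 4, $\mathbb E_\mu[\rho|f_I-c|]\le2\eta$. Hence $\mathbb E_\mu[\rho1_{G^c}]\le\gamma\beta^m/2$, and Assumption 3 gives

$$\mu(G\mid x_U)\ge\gamma/2\qquad\text{for all }|U|\le m\text{ and all }x_U.\tag{8}$$

For $i\in I^\circ$, let $z_i$ be a configuration of $N(i)$ at which $a_i$ is attained. When $x_{N(i)}=z_i$, the variable $Z_i$ has two values at least $a_i$ apart. Indeed, one value has absolute value at least $a_i$, and if $a_i>0$ another has the opposite sign.

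*Few terms are large.* Suppose that $u=\lceil2/\gamma\rceil$ attributes of $I^\circ$ have $a_i>\lambda$. Fix their neighborhoods to the configurations $z_i$. Switch these attributes, one at a time, from a value minimizing $Z_i$ to a value maximizing it. This gives $u+1$ assignments, each of at most $(\Delta+1)u\le m$ attributes.

By the Markov property, the remaining attributes have the same conditional law under all these assignments. For each value of the remaining attributes, (7) shows that at most one assignment lies in $G$. Then (8) gives $(u+1)\gamma/2\le1$, which is false.

Let $B$ consist of $B_0$ and the regular attributes with $a_i>\lambda$. We have shown that $|B|\le2\chi L/b^2+\chi u\le m$.

*The other terms are small in total.* We use Esseen's inequality [7]. If $Z_i$ are independent, with independent copies $Z_i'$, then their sum lies in a given interval of length $\lambda$ with probability at most

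$$A_0\Big(\sum_i\mathbb E\min\{1,(Z_i-Z_i')^2/\lambda^2\}\Big)^{-1/2},$$

where $A_0$ is an absolute constant. Put

$$w_i=\min\{1,a_i^2/\lambda^2\},\qquad W=\sum_{i\in I^\circ}w_i,\qquad \Omega=\sum_{i\in I^\circ}w_i1_{x_{N(i)}=z_i},$$

and suppose $W>0$. Esseen's inequality gives $\mu(G\mid x_{V\setminus I^\circ})\le A_0(\beta^2\Omega)^{-1/2}$.

Given the attributes outside $\bigcup_{i\in I}N[i]$, the indicators in $\Omega$ are independent, each with mean at least $b$. Since $w_i\le1$, Chebyshev's inequality gives $\mu(\Omega<bW/2)\le4/(bW)$. Using (8) with $U=\emptyset$,

$$\gamma/2\le4/(bW)+A_0(\beta^2bW/2)^{-1/2}.$$

Thus $W\le C$, and $\sum_{i\in I\setminus B}a_i^2\le\lambda^2W\le C\eta^2$. Sum over the classes. □

**Proof of Proposition 1.** Take $B$ from Lemma 6. Under $\nu_I$, the attributes of $I\setminus B$ have conditional law $\prod r_i$ given the others. Under the law with density $E_{I\setminus B}f_I$, they have conditional law $\prod p_i$.

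The divergence between these products is at most $|\Sigma|\beta^{-1}\sum_{i\notin B}a_i^2$. Pinsker's inequality gives $\|f_I-E_{I\setminus B}f_I\|_1\le C\eta$. By Lemma 4, the same holds for $f$.

Put $\bar f=\mathbb E_\mu[f\mid x_B]$. Lemma 2 gives $\|f-\bar f\|_1\le C\eta$. Since $\bar f$ depends on at most $m$ attributes, Assumption 3 and (4) give

$$\gamma\|\bar f-c\|_1\le\mathbb E_\mu[\rho|\bar f-c|]\le C\eta.$$

So $\|f-c\|_1\le C\eta$. Since $\mu(f)=1$, we conclude that $\|f-1\|_1\le2\|f-c\|_1\le C\eta$. □

### 3.4. Sample and Time Complexity

**Proof of Theorem 1.** The function $\delta\log(e/\delta)$ is increasing and concave on $(0,1]$. Lemma 1, Proposition 1 and Jensen's inequality therefore bound the error by $e^{-k}+C(\log s)/\sqrt s$.

The algorithm uses at most $k+T\le4s^4$ complaints and $T$ queries. Each move takes time $O(nk)$, apart from the query. Choose $s$ of order $\varepsilon^{-2}\log^2(1/\varepsilon)$. □

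Let $\Phi$ be a finite family of functions with values in $[0,1]$. By Hoeffding's inequality, repeated runs estimate $\mu(g)$ within $\varepsilon$ for all $g\in\Phi$, with probability $1-\zeta$, from

$$\tilde O(\varepsilon^{-10})\log(2|\Phi|/\zeta)\tag{9}$$

complaints. Taking $g$ to be the deployed classifier answers the regulator's question in Example 1.

### 3.5. Unknown Graph

Flagging can hide a true edge. We show that it hides only boundedly many, and then search over the possibilities.

Say that $H$ has *margin* $\tau$ if, for every $i$ and $j\in N(i)$, there are two configurations of $N(i)$ that differ only at $j$ and whose laws $p_i$ are at least $\tau$ apart in total variation.

**Theorem 2.** *Let $H$ be unknown, with degree at most $\Delta$ and margin $\tau>0$. Suppose Assumptions 1–3 hold, with $m$ computed for degree $3\Delta$. Then $\tilde O(\varepsilon^{-10})\log(2n|\Phi|/\zeta)$ complaints suffice to estimate $\mu(g)$ within $\varepsilon$ for all $g\in\Phi$, with probability $1-\zeta$. The time and the numbers of queries and function evaluations are polynomial in $n$, $|\Phi|$, $1/\varepsilon$ and $\log(1/\zeta)$. The constants and the exponent of $n$ may also depend on $\tau$.*

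**Proof.** *Finding almost all edges.* Put $\xi=(\gamma\beta^{2\Delta}\tau/2)^2$. From $O(\log(2n/\zeta))$ complaints, estimate within $\xi/2$ every conditional entropy under $Q$ of one attribute given at most $\Delta$ others. This succeeds with probability $1-\zeta/2$.

Let $\hat N(i)$ minimize the estimate for attribute $i$, in the spirit of [8]. Let $\hat H$ join $i$ and $j$ when each selects the other. Put

$$U_i=N(i)\cup\hat N(i),\qquad \theta_i=\mathbb E_Q\,\mathrm{KL}\big(Q(x_i\mid x_{U_i})\,\|\,p_i\big).$$

Take a color class $I$ of $H$, and keep each of its members independently with probability $1/2$ to form $I'$. Under $\mu$, the attributes of $I'$ are independent given the others. Superadditivity and convexity give

$$M\ge\mathrm{KL}(Q\|\mu)\ge\sum_{i\in I':\,U_i\cap I'=\emptyset}\theta_i.$$

Each $i\in I$ enters this sum with probability at least $2^{-\Delta-1}$. So at most $\chi2^{\Delta+1}M/\xi$ attributes have $\theta_i>\xi$.

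Suppose $\theta_i\le\xi$. The entropy of $x_i$ given $x_{N(i)}$ exceeds its entropy given $x_{U_i}$ by at most $\xi$. For $\hat N(i)$ in place of $N(i)$, the excess is therefore at most $2\xi$. Two applications of Pinsker's inequality give

$$\mathbb E_Q\,\mathrm{TV}\big(p_i,\,Q(x_i\mid x_{\hat N(i)})\big)\le\sqrt{\xi/2}+\sqrt\xi<\gamma\beta^{2\Delta}\tau.$$

By Assumption 3, each configuration of $U_i$ has $Q$-probability at least $\gamma\beta^{2\Delta}$. If $\hat N(i)$ omitted a neighbor of $i$, the margin would contradict this bound. Hence $H\setminus\hat H$ has at most $u_0=\lceil\Delta\chi2^{\Delta+1}M/\xi\rceil$ edges.

*Searching over the remaining edges.* Let $\mathcal E$ be the family of edge sets with at most $u_0$ edges and degree at most $\Delta$. For $E,E'\in\mathcal E$, run Algorithm 1 with the graph $\hat H\cup E\cup E'$, whose degree is at most $3\Delta$. Use the same new batches of complaints for all pairs, and call the resulting estimates $\hat\mu_{E,E'}(g)$.

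By Theorem 1 and a union bound, with probability $1-\zeta/2$, every estimate whose graph contains $H$ is accurate within $\varepsilon/3$. As in Lepski's method [9], select an $E$ such that

$$|\hat\mu_{E,E'}(g)-\hat\mu_{E,\emptyset}(g)|\le2\varepsilon/3\qquad\text{for all }E'\in\mathcal E,\ g\in\Phi.$$

The choice $E=H\setminus\hat H$ qualifies. For any qualifying $E$, taking $E'=H\setminus\hat H$ shows that $\hat\mu_{E,\emptyset}(g)$ is within $\varepsilon$ of $\mu(g)$. Since $|\mathcal E|=n^{O(1)}$, the stated bounds follow. □

### 3.6. Auditing and Training a Fair Classifier

Let $U$ consist of the admissible attributes and their observed parents.

**Theorem 3.** *Assume the hypotheses of Theorem 1 and the following:*

- *$S$ is binary, is the only unobserved common cause, and has known prevalence $\pi=\Pr(S=1)\le1/2$;*
- *the parents of the admissible attributes are known, and $|U|$ is bounded;*
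- *each configuration of $U$ has probability at least $\beta^{|U|}$ given $S=0$.*

*Let $\mathcal H$ be a finite class of classifiers. Use $\tilde O(\varepsilon^{-10})\log(2|\mathcal H|/\zeta)$ complaints and $O(\varepsilon^{-2}\log(2|\mathcal H|/\zeta))$ population records with target labels, where the constants may also depend on $|U|$. With probability $1-\zeta$:*

1. *the disparity of every $h\in\mathcal H$ can be estimated within $\varepsilon$;*
2. *if $\mathcal H$ contains a fair classifier, one can select a classifier with disparity at most $2\varepsilon$ whose error exceeds that of the best fair member of $\mathcal H$ by at most $\varepsilon$.*

*Under the hypotheses of Theorem 2 instead, replace $|\mathcal H|$ by $n|\mathcal H|$ in the number of complaints.*

**Proof.** Since $S$ is a root, the truncated factorization gives

$$\Pr(Y'=1\mid do(S=1,\mathcal A=a))=\sum_{z\in\Sigma^U:\,z_{\mathcal A}=a}\frac{\mu(h\,1_{x_U=z})}{\prod_{i\in\mathcal A}\mu(z_i\mid z_{Pa(i)})}.$$

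The same formula holds for $S=0$, with $(P-\pi\mu)/(1-\pi)$ in place of $\mu$.

All denominators are bounded below. So it is enough to estimate the means of $h1_{x_U=z}$ and $1_{x_U=z}$ under $\mu$ and $P$ to within a small constant multiple of $\varepsilon$. Use (9) or Theorem 2 for $\mu$, and the population records for $P$.

For the second claim, estimate all error rates within $\varepsilon/2$. Minimize the estimated error among the classifiers whose estimated disparity is at most $\varepsilon$. Every fair classifier is among them. □

## 4. Limits of the Guarantees

The size of the sets in Assumption 3 cannot be reduced by more than a constant factor, even with independent attributes and unlimited data.

**Proposition 2.** *There is an absolute constant $c'>0$ such that the following holds for arbitrarily small $\gamma$. There are a deterministic rule $\rho$ and two product laws, at total variation distance at least $1/3$, that produce the same complaint law. Both satisfy Assumption 2 with $\beta=1/4$ and $\kappa=1$. Both satisfy $\mathbb E[\rho\mid x_B]\ge\gamma$ whenever $|B|\le c'/\gamma$.*

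**Proof.** For a large integer $v$, take $2v^2$ independent Bernoulli$(p)$ attributes, with $p=1/2$ or $p=1/2+1/v$. Flag the records with exactly $v^2$ ones. In both cases, complaints are uniform on the flagged records.

Fix at most $v$ attributes. The number of ones still required is within $3v$ of the mean of a binomial variable with between $v^2$ and $2v^2$ trials. By the de Moivre–Laplace theorem, this number occurs with probability at least $c'/v$. Take $\gamma=c'/v$.

The total counts have means $2v$ apart and variances at most $v^2/2$. By Cantelli's inequality, each reaches the midpoint with probability at most $1/3$. Hence the two laws are at least $1/3$ apart. □

Queries are also necessary. Suppose the true flagging probability is $\rho(x)w(x)$, where the factor $w$ is unknown and cannot be queried. The complaints and queries are then exactly those of a group with law proportional to $w\mu$. When our assumptions hold for that law, it is the law we recover. If $w$ is positive and depends only on a set $W$ of attributes, that law has the same conditional distributions given $x_W$ as $\mu$.

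## 5. Related Work

Interventional fairness is due to Salimi et al. [2], and the complaint model to Galhotra et al. [1]. Ref. [10] bounds disparities for an unobserved protected class using an auxiliary dataset in which the class is recorded. Ref. [11] studies outcomes that are observed only after favorable decisions. Ref. [12] detects harmed subgroups from individual reports, with subgroups defined by recorded features.

Estimation from truncated samples under independence includes the classical work of Lynden-Bell [13]. Our refresh step resembles the imputation of unseen records in Turnbull's self-consistency algorithm [14]. Daskalakis et al. [15] learn a Gaussian under an arbitrary truncation set of non-negligible mass, using queries and a number of samples polynomial in the dimension.

The closest result is that of Fotakis, Kalavasis and Tzamos [16]. They generate an exact sample of a Boolean product law from $O(\log n)$ truncated samples. Their truncation set must be *fat*: for each coordinate, flipping it must keep a truncated sample in the set with constant probability. Chauhan and Panageas [17] relax such conditions for parameter estimation in product laws.

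Theorem 1 gives approximate samples, allows dependent attributes, and removes $n$ from the numbers of both samples and queries. Assumption 3 and fatness are incomparable. Parity satisfies only the former, and the disjunction of two bits satisfies only the latter.

Shuffling with fixed sufficient statistics is standard in conditional inference [18]. Using the decrease of entropy to study exchange dynamics comes from work on recombination [19] and on particle systems coupled to a reservoir [20]. That generating samples can be easier than learning was shown in [21]. Our main new ingredient is Proposition 1, a dimension-free stability bound when the reservoir supplies only the flagged part of the distribution.

## 6. Conclusions

For a sparse, weakly dependent group with a known graph, selection by a rule that can be queried is reversible at a cost in complaints that is independent of the number of attributes. The rule may read all the attributes, provided that no set of $O(1/\gamma)$ values pushes the flagging probability below $\gamma$. An unknown graph with a margin costs a logarithmic factor for estimation. The optimal dependence on $\varepsilon$ and $\gamma$ remains open, as does the case of deep causal graphs that have no dimension-free Poincaré inequality.
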